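# Sample Complexity Bounds for Deconvolution with General Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider deconvolution: learning a distribution on a bounded interval, in Wasserstein distance, from samples perturbed by additive noise of known law. Optimal rates are known when the characteristic function of the noise decays regularly or vanishes in a periodic pattern. We determine the sample complexity, up to polynomial factors, for every noise distribution with a finite moment of some positive order. One linear program attains the bound for all such distributions. Our starting point is the notion of a Fourier witness, introduced by Diakonikolas, Iakovidis, Kane and Liu for robust mean estimation. We show that deconvolution is governed by the logarithmic capacity of the set of witnesses. In particular, we obtain a necessary and sufficient condition for polynomial sample complexity. We also find natural intermediate cases: under Cantor noise, accuracy $\epsilon$ takes $\exp(\Theta(\log^2(1/\epsilon)))$ samples.

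## 1 Introduction

Deconvolution is the problem of recovering the law of a quantity that can only be measured with error. It is a classical problem of nonparametric statistics [Mei09], and it underlies the estimation of mixing distributions [WY20] and uncoupled regression [RW19]. We study the following version.

**Definition 1.1 (Deconvolution).** Let $D$ be a known distribution on $\mathbb R$ and $P$ an unknown distribution on $[-1,1]$. A sample is $X+\xi$, where $X\sim P$ and $\xi\sim D$ are independent. We write $N_D(\epsilon)$ for the least number of i.i.d. samples from which some estimator $\widehat P$ achieves $W_1(\widehat P,P)\le\epsilon$ with probability at least $2/3$, for every $P$.

The classical theory divides by the characteristic function $\phi_D$. It gives polynomial rates when $|\phi_D|$ decays like a power, and logarithmic rates when it decays exponentially. See [CH88, Fan91] for densities and [DM13, DFM15] for Wasserstein distance.

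Division fails when $\phi_D$ has zeros, as it does for uniform noise. Work on this difficulty goes back at least to Devroye [Dev89], who proved consistency when $\phi_D\ne0$ almost everywhere. Later work found rates when the zeros lie on arithmetic progressions [HM07, DM11, BG21]. For bounded signals there are also logarithmic upper bounds that use very little about the noise [Mei07]. Notably, Rigollet and Weed [RW19] obtained error $O(\log\log n/\log n)$ for all sub-exponential noise. That rate is optimal for Gaussian noise [RW19, WY20], but is far from optimal for many other distributions.

These results leave the general case open. *Which noise distributions can be removed with polynomially many samples? What is the sample complexity for a given $D$, with no regularity imposed on $\phi_D$?* We answer the first question exactly and the second up to polynomial factors. To our knowledge, neither answer was previously known.

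### 1.1 Our Results

Adapting the terminology of [DIKL26], call $\omega$ a *witness at level $L$* if it belongs to
$$S_L=\{\omega\in\mathbb R:|\phi_D(\omega)|\ge e^{-L}\}.$$
At such a frequency, $e^{O(L)}$ samples reveal $\phi_P$ to accuracy $e^{-L}$. Write $I(\omega,r)=[\omega-r,\omega+r]$, and let $\operatorname{cap}$ denote logarithmic capacity (Definition 1.5). We call the window $I(\omega,r)$ *$L$-rich* if
$$\operatorname{cap}\big(S_L\cap I(\omega,r)\big)\ge re^{-L/r}.$$
The depth of a frequency $x$ inside the rich windows is
$$\rho_L(x)=\sup\{(r-|x-\omega|)_+: I(\omega,r)\text{ is $L$-rich}\},$$
with $\sup\emptyset=0$. For $T\ge3$, our parameter is
$$\Lambda_D(T)=\inf\Big\{L>0:\ \int_{\mathbb R}\frac{\rho_L(x)\,dx}{(x-\omega)^2+\log^2T}\ge1\ \text{ for all }|\omega|\le T\Big\}.\tag{1}$$
Informally, it is the first level at which every frequency up to $T$ has enough rich windows nearby.

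We assume throughout that, for some $\kappa\in(0,1]$ and $\sigma\ge1$,
$$\Pr_{\xi\sim D}[|\xi|>t]\le(\sigma/t)^\kappa\qquad\text{for all }t>0.\tag{2}$$
Any finite moment of positive order implies (2). The noise need not have a density.

**Theorem 1.2 (Main Result).** *There are $C,c>0$, depending only on $\kappa$, such that for every $D$ satisfying (2) and all sufficiently small $\epsilon$,*
$$\exp\big(c\,\Lambda_D(c/\epsilon)\big)\le N_D(\epsilon)\le\exp\big(C\,\Lambda_D(C/\epsilon)\big).$$
*The upper bound is attained in sample-polynomial time, given a value oracle for $\phi_D$.*

Theorems 3.2 and 4.1 give the two halves. The criterion for polynomial complexity is simpler than (1).

**Corollary 1.3 (Polynomial Sample Complexity).** *We have $N_D(\epsilon)\le\epsilon^{-O(1)}$ as $\epsilon\to0$ if and only if there is $A\ge2$ such that, for all large $T$ and all $|\omega|\le T$,*
$$\operatorname{cap}\{x\in I(\omega,A\log T):|\phi_D(x)|\ge T^{-A}\}\ge(\log T)/A.\tag{3}$$
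*If $D$ has bounded support, (3) may be replaced by the requirement that this set be nonempty.*

Table 1 lists some examples, which are worked out in Appendix D.

| Noise distribution | $N_D(\epsilon)$ |
|---|---|
| Laplace or uniform | $\epsilon^{-\Theta(1)}$ |
| $\sum_{j\ge1}\pm b^{-j}$, $b\ge2$ even | $\epsilon^{-\Theta(1)}$ |
| $\sum_{j\ge1}\pm b^{-j}$, $b\ge3$ odd (Cantor for $b=3$) | $\exp(\Theta(\log^2(1/\epsilon)))$ |
| Symmetric $p$-stable, $p\le1$ | $\exp(\Theta(\epsilon^{-p}))$ |
| Symmetric $p$-stable, $p>1$, or band-limited | $\exp(\Theta(\epsilon^{-1}\log(1/\epsilon)))$ |

*Table 1: Sample complexity of deconvolution. The signs are independent and uniform. The Laplace, uniform and Gaussian entries agree with known results.*

The Cantor entry shows that rough noise can be hard to remove. Its characteristic function does not even tend to zero, yet it needs superpolynomially many samples.

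**Remark 1.4 (Scope).** Our results are univariate and concern bounded signals. Theorem 1.2 determines $\log N_D$ up to constants. It therefore gives logarithmic rates up to constant factors, but does not give the exponent of a polynomial rate. Proposition D.4 recovers the classical exponent under a condition that allows zeros in irregular positions.

**Related Work.** The closest work in method is [DIKL26], which characterizes mean estimation under mean-shift contamination for a general base distribution. We take three ideas from it: minimize the largest Fourier discrepancy, build hard instances that agree at the witnesses, and pass to total variation through Plancherel's identity and a tail bound. There, one witness refutes a wrong mean. Here the unknown is a whole distribution, and witnesses must act together.

The bounded-noise condition in Corollary 1.3 is Ehrenpreis's "slowly decreasing" condition for the solvability of convolution equations [Ehr60]. It is not sufficient for unbounded noise (Example D.3). General minimax theory expresses risks through moduli of continuity [DL91], and our proof amounts to evaluating such a modulus for every $D$. Kalavasis et al. [KKLZ26] learn finite location mixtures in high dimensions, assuming a lower bound on $|\phi_D|$ over an entire ball.

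Our lower bound uses the Beurling–Malliavin theorem [BM62], in the uniform form of Bourgain and Dyatlov [BD18]. Building a subharmonic function first and then making it entire by $L^2$ methods is an established technique; see, e.g., [Coh25].

### 1.2 Notation and Preliminaries

We write $\widehat\nu(z)=\int e^{izt}\,d\nu(t)$ for the Fourier transform, and $\phi_Q$ for that of a distribution $Q$. Complex numbers are written $z=x+iy$, and $\operatorname{sinc}z=\sin z/z$. The distance $W_1$ is the $L^1$ distance between distribution functions, or equivalently the largest difference between the expectations of a $1$-Lipschitz function. In Sections 3 and 4 and their proofs, the constants $C,c$ and those hidden by $\lesssim$ depend only on $\kappa$. We always write $R=\log T$.

**Definition 1.5 (Logarithmic capacity).** For a nonempty compact $K\subset\mathbb R$,
$$\operatorname{cap}(K)=\inf\Big\{\max_K|p|^{1/\deg p}:p\text{ a nonconstant monic polynomial}\Big\}.$$
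We set $\operatorname{cap}(\emptyset)=0$.

A window of radius $r$ has capacity $r/2$ (Fact A.1). Hence an $L$-rich window satisfies $2\le e^{L/r}$, and so $r<2L$. It follows that $\rho_L$ is $1$-Lipschitz, nondecreasing in $L$, and at most $2L$. The integral in (1) is then at most $2\pi L/R$, which gives
$$\Lambda_D(T)\ge R/(2\pi).\tag{4}$$

## 2 Our Techniques

**Upper Bound.** We fit a distribution $\widehat P$ to the empirical characteristic function. The error $f=(\phi_{\widehat P}-\phi_P)/2$ is then tiny at every witness. To get Wasserstein error $O(1/T)$, we show that it is small on all of $[-T,T]$, including places where $\phi_D$ vanishes.

Since the signal is bounded, $f$ is entire and all its derivatives are bounded on the real line. Inside a rich window, we interpolate $f$ at well-spread witnesses, and capacity controls how much this amplifies errors. The result is $\log|f|\le-K\rho_L$ for a large constant $K$. Poisson's inequality then combines the information from all windows, which produces the integral in (1).

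**Lower Bound.** We seek two distributions whose characteristic functions nearly agree at all witnesses. In [DIKL26], the set to be matched is a periodic family of bands, and a periodized window does the job. Our set is arbitrary. Moreover, the matching function must be entire, so it cannot be built with cutoffs.

We first construct its log-modulus, as a subharmonic function. Near each frequency $x$, a window slightly larger than $\rho_L(x)$ is not rich, so some monic polynomial is very small on its witnesses. We glue the logarithms of these polynomials together, at an additive cost of $O(\rho_L+1)$. When the integral in (1) is bounded, the Beurling–Malliavin theorem supplies a multiplier that cancels this cost. An $L^2$ extension theorem then turns the subharmonic function into a Fourier transform.

## 3 Sample-Efficient Algorithm

We begin by naming the condition in (1).

**Definition 3.1 (Admissible level).** A level $L$ is *admissible for $T$* if the integral in (1) is at least $1$ for every $|\omega|\le T$.

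By monotonicity, all levels above $\Lambda_D(T)$ are admissible, and no level below it is. The algorithm needs neither $T$ nor $L$, and computes no capacities.

> **Algorithm 1: Deconvolution via frequency witnesses.**
>
> **Input:** Samples $Y_1,\dots,Y_n$, the exponent $\kappa$, and a value oracle for $\phi_D$.
>
> 1. Set $h=n^{-2/\kappa}$.
> 2. For $\omega\in h\mathbb Z\cap[-n,n]$, compute $\widehat\phi(\omega)=\frac1n\sum_je^{i\omega Y_j}$.
> 3. Among distributions $Q$ on $h\mathbb Z\cap[-1,1]$, minimize the largest absolute value of the real and imaginary parts of $\phi_Q(\omega)\phi_D(\omega)-\widehat\phi(\omega)$ over these frequencies.
> 4. Output a minimizer $\widehat P$.

Step 3 is a linear program of size $\mathrm{poly}(n)$.

**Theorem 3.2 (Upper bound via rich windows).** *If $T\ge C\sigma$ and $n\ge\exp(C\Lambda_D(T))$, then Algorithm 1 satisfies $W_1(\widehat P,P)\le C/T$ with probability at least $2/3$.*

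*Proof.* Let $f=(\phi_{\widehat P}-\phi_P)/2$. This is the Fourier transform of a signed measure on $[-1,1]$ of total variation norm at most $1$, so $|f(z)|\le e^{|y|}$. We use three claims, proved in Appendix B. The first contains the only probabilistic step.

**Claim 3.3 (Small discrepancy).** *If $n\ge C\sigma$, then with probability at least $2/3$ we have $|f\phi_D|\le n^{-1/3}$ on $[-n,n]$.*

The second spreads smallness from a set of large capacity to the window around it.

**Claim 3.4 (Witnesses control their window).** *For each $K\ge30$ there is $C_K$ with the following property. Let $f$ be the Fourier transform of any signed measure on $[-1,1]$ of norm at most $1$. Let $L\ge1$, and let $S\subset I(\omega,r)$ be compact with $\operatorname{cap}(S)\ge re^{-L/r}$. If $|f|\le e^{-C_KL}$ on $S$, then $|f|\le e^{-Kr}$ on $I(\omega,r)$.*

The third converts a Fourier bound into a Wasserstein bound.

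**Claim 3.5 (Low frequencies suffice).** *We have $W_1(\widehat P,P)\lesssim1/T+T\max\{|f(k)|:k\in\mathbb Z,\ |k|\le T\}$.*

Take $L=2\Lambda_D(T)$ and $K=250$. By (4), we have $L\ge1$ and $T\le e^{\pi L}$. For large $C$, therefore, $n\ge T+12L$ and $n^{-1/3}e^L\le e^{-C_KL}$. On the event of Claim 3.3,
$$|f|\le e^{-C_KL}\quad\text{on }S_L\cap[-T-12L,T+12L].$$
Rich windows have length less than $4L$. Claim 3.4 thus applies to every rich window meeting $[-T-8L,T+8L]$, and gives
$$\log|f(x)|\le-K\rho_L(x)\qquad\text{for }|x|\le T+8L.\tag{5}$$

Fix $|\omega|\le T$. Since $\rho_L\le2L$, the range $|x-\omega|>8L$ contributes at most $1/2$ to the integral in (1). Admissibility gives
$$\int_{I(\omega,8L)}\frac{\rho_L(x)\,dx}{(x-\omega)^2+R^2}\ge\frac12.\tag{6}$$
The function $e^{iz}f(z)$ is holomorphic and bounded by $1$ in the upper half-plane. By Poisson's inequality,
$$\log|f(z)|\le y+\frac y\pi\int_{\mathbb R}\frac{\log|f(s)|}{|s-z|^2}\,ds.$$
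If $|z-\omega-iR|\le R/2$, then $R/2\le y\le3R/2$ and $|s-z|\le\frac32|s-\omega-iR|$. Using (5), (6) and $\log|f|\le0$ on $\mathbb R$, we obtain
$$\log|f(z)|\le\frac{3R}2-\frac R{2\pi}\cdot\frac49\cdot\frac K2\le-7R.$$
On the circle $|z-\omega-iR|=2R$ we have $\log|f|\le3R$. Hadamard's three-circles theorem, with radii $R/2$, $R$ and $2R$, gives $\log|f(\omega)|\le-2R$. Hence $|f|\le T^{-2}$ on $[-T,T]$, and Claim 3.5 finishes the proof. ∎

## 4 Sample Complexity Lower Bound

We now show that a level which is not admissible yields a hard pair of distributions.

**Theorem 4.1 (Lower Bound).** *If $T\ge C\sigma$, then $N_D(c/T)\ge\exp(c\Lambda_D(T))$.*

The construction has two stages, both proved in Appendix C. The first uses only the geometry of $S_L$.

**Lemma 4.2 (Subharmonic Matching).** *There are universal constants $C$ and $c_1\in(0,1]$ with the following property. If $L$ is not admissible for $T$, there exist a subharmonic function $u$ on $\mathbb C$ and a point $z_0$ such that:*

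1. *$u(z)\le|y|/2$ for all $z$.*
2. *$u\le-c_1L$ on $S_L$.*
3. *$|\operatorname{Re}z_0|\le T+R$, $|\operatorname{Im}z_0|\le4R$, and $u(z_0)\ge-CR$.*

The second produces, up to scaling, the difference of the two distribution functions.

**Lemma 4.3 (Fourier Matching on a Bounded Interval).** *There are constants $C_0,C,c$ with the following property. Suppose that $T\ge C_0\sigma$, that $L\ge C_0R$, and that $L$ is not admissible for $T$. Then there is a real $g\in C^1(\mathbb R)$, supported on $[-1,1]$, such that:*

1. *$\|g\|_1\ge T^{-4}/2$.*
2. *$\|g'\|_1\le CT\|g\|_1$.*
3. *$\|g'*D\|_2\le T^Ce^{-cL}$.*

### 4.1 Proof of Theorem 4.1

Suppose that $W_1(P_+,P_-)>2\epsilon$. An estimator with error $\epsilon$ distinguishes $P_+$ from $P_-$. Total variation is subadditive over independent samples, so
$$N_D(\epsilon)\ge\frac1{3\,d_{\rm TV}(P_+*D,\,P_-*D)}.\tag{7}$$

Set $L=\Lambda_D(T)/2$, and let $C_*\ge C_0$ be a large constant. Applying (7) to $\delta_0$ and $(1-3\epsilon)\delta_0+3\epsilon\delta_1$ gives $N_D(\epsilon)\ge1/(9\epsilon)$ for $\epsilon\le1/3$. This proves the theorem when $L<C_*\log T$.

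Otherwise, take $g$ from Lemma 4.3 and put $Z=\|g'\|_1$. Since $\int g'=0$, the functions $2(g')_+/Z$ and $2(g')_-/Z$ are densities of distributions $P_+$ and $P_-$ on $[-1,1]$. Their distribution functions differ by $2g/Z$. Therefore
$$W_1(P_+,P_-)=2\|g\|_1/Z\ge2/(CT).$$
Also $|g|\le Z/2$ pointwise, so $Z\ge\|g\|_1\ge T^{-4}/2$.

For $B\ge1$, split the $L^1$ norm of $g'*D$ at $|t|=B+1$. We use (2) outside this range and Cauchy–Schwarz inside it:
$$d_{\rm TV}(P_+*D,P_-*D)=\frac{\|g'*D\|_1}Z\le\Big(\frac\sigma B\Big)^\kappa+\sqrt{2B+2}\cdot2T^{C+4}e^{-cL}.$$
With $B=e^{cL}$, the right side is at most $T^{C'}e^{-\kappa cL/2}$. If $C_*$ is large enough, this is at most $\frac13e^{-\kappa cL/4}$. Now apply (7) with $\epsilon=1/(2CT)$. ∎

# Appendix

Appendix A collects the facts we use. Appendices B and C complete the proofs of the upper and lower bounds. Appendix D proves Corollary 1.3 and treats specific distributions.

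## A Omitted Facts and Preliminaries

**Fact A.1 (Capacity; see [Ran95, Chapter 5]).** *Capacity is monotone, is translation invariant, and scales linearly. A compact $K\subset\mathbb R$ of Lebesgue measure $|K|$ has $\operatorname{cap}(K)\ge|K|/4$, with equality for intervals.*

**Fact A.2 (Uniform Beurling–Malliavin theorem [BD18, Lemma 2.11]).** *There is a universal $c>0$ with the following property. For every $1$-Lipschitz $\Omega:\mathbb R\to[0,\infty)$ with $\int\Omega(t)(1+t^2)^{-1}dt\le5$, there is an entire function $G$ such that*
$$|G(z)|\le e^{|y|}\ \text{ on }\mathbb C,\qquad|G|\le e^{-c\Omega}\ \text{ on }\mathbb R,\qquad\max_{[-1,1]}|G|\ge c.$$

The cited lemma is stated for $C^1$ weights, with $G$ the Fourier transform of a compactly supported function. The form above follows by applying it to a mollification of $\Omega+1$. By Montel's theorem and the identity theorem, the first and third properties imply
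$$\max_{|\zeta-3i|\le1}|G(\zeta)|\ge c'\tag{8}$$
for a universal $c'>0$.

**Fact A.3 (Extension from a point [OT87]).** *If $u$ is subharmonic on $\mathbb C$ and $u(z_0)>-\infty$, there is an entire $f$ with $f(z_0)=1$ and*
$$\int_{\mathbb C}\frac{|f(z)|^2e^{-2u(z)}}{(1+|z-z_0|^2)^2}\,dx\,dy\le Ce^{-2u(z_0)},$$
*where $C$ is universal.*

**Fact A.4 (Logvinenko–Sereda; see [Kov01]).** *Suppose a measurable $E\subset\mathbb R$ has measure at least $a>0$ in every interval of length $1/a$. Then $\|\widehat G\|_{L^2(\mathbb R)}\le C_a\|\widehat G\|_{L^2(E)}$ for all $G\in L^2$ supported on $[-2,2]$.*

We also need two elementary observations.

**Claim A.5 (Continuity).** *Under (2), $|\phi_D(\omega+h)-\phi_D(\omega)|\le3(\sigma|h|)^{\kappa/2}$.*

*Proof.* We may assume $0<\sigma|h|\le1$. For any $t>0$, the left side is at most $t|h|+2(\sigma/t)^\kappa$. Take $t=\sqrt{\sigma/|h|}$. ∎

**Claim A.6 (Two tests).** *Fix $\omega$, $L$ and $T$.*

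1. *If $\rho_L(\omega)\ge2R$, the integral in (1) exceeds $1$.*
2. *If $S_L\cap I(\omega,10L)=\emptyset$, the integral is less than $1$.*

*Proof.* In the first case $\rho_L\ge R$ on $I(\omega,R)$, so the integral is at least $\pi/2$. For the second, a rich window meets $S_L$ and has length less than $4L$. Hence $\rho_L=0$ on $I(\omega,6L)$, and the integral is at most $2\cdot2L/(6L)$. ∎

## B Omitted Content from Section 3

*Proof of Claim 3.3.* By Hoeffding's inequality and a union bound, with probability at least $2/3$ we have $|\widehat\phi-\phi_P\phi_D|\lesssim\sqrt{\log n/n}$ at all grid frequencies. Rounding $P$ toward zero onto $h\mathbb Z$ changes $\phi_P$ by at most $nh\le1/n$ on $[-n,n]$. The optimal value in Step 3 is therefore $O(\sqrt{\log n/n})$. By the triangle inequality, $|f\phi_D|\lesssim\sqrt{\log n/n}$ on the grid.

The function $f$ is $1$-Lipschitz and bounded by $1$ on $\mathbb R$. By Claim A.5, moving a distance at most $h$ changes $f\phi_D$ by at most $h+3\sqrt\sigma/n$. For $n\ge C\sigma$, these bounds sum to at most $n^{-1/3}$. ∎

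*Proof of Claim 3.4.* Let $m=\lceil Kr\rceil$. The set $S$ has positive capacity, so it is infinite. Choose $a_1,\dots,a_m\in S$ to maximize $\prod_{i<j}|a_i-a_j|$; these are the classical Fekete points. By maximality and Definition 1.5,
$$\prod_{i\ne j}|a_j-a_i|=\max_{a\in S}\prod_{i\ne j}|a-a_i|\ge\operatorname{cap}(S)^{m-1}.$$
Recall that $2\le e^{L/r}$. On $I(\omega,r)$, each Lagrange basis polynomial for these nodes is therefore bounded by
$$\big(2r/\operatorname{cap}(S)\big)^{m-1}\le(2e^{L/r})^{Kr}\le e^{2KL}.$$

We have $|f^{(m)}|\le1$ on $\mathbb R$. The interpolation remainder formula, in its integral form for complex-valued functions, gives
$$|f(x)|\le me^{2KL}e^{-C_KL}+\frac{(2r)^m}{m!}\qquad\text{for }x\in I(\omega,r).$$
Since $K\ge4e^2$, the last term is at most $(2e/K)^m\le\frac12e^{-Kr}$. Since $r<2L$ and $m\le2KL+1$, the first term is at most $\frac12e^{-Kr}$ for large $C_K$. ∎

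*Proof of Claim 3.5.* Let $\psi$ be $1$-Lipschitz on $[-1,1]$ with $\psi(0)=0$. Extend it to a $2\pi$-periodic, $1$-Lipschitz function bounded by $1$. By Jackson's theorem, it is uniformly within $O(1/T)$ of a trigonometric polynomial of degree at most $T$. The coefficients of this polynomial are $O(1)$. Integrating against $\widehat P-P$ proves the claim. ∎

## C Omitted Content from Section 4

*Proof of Lemma 4.2.* All constants in this proof are universal. Choose $|\omega_0|\le T$ at which the integral in (1) is less than $1$. By Claim A.6, $\rho_L(\omega_0)<2R$.

Put $r(x)=\rho_L(x)+1$. By the definition of $\rho_L$, the window $I(x,r(x))$ is never rich. That is,
$$\operatorname{cap}\big(S_L\cap I(x,r(x))\big)<r(x)e^{-L/r(x)}.\tag{9}$$

**A cover of the line.** Let $s=r/2$. This function is bounded, at least $1/2$, and $\frac12$-Lipschitz. The map $x\mapsto x+s(x)/20$ is an increasing bijection of $\mathbb R$. So there is a sequence $(x_j)_{j\in\mathbb Z}$ with $x_{j+1}=x_j+s_j/20$, where $s_j=s(x_j)$. The windows $I(x_j,s_j/20)$ cover $\mathbb R$.

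If $x\in I(x_j,s_j)$, then
$$\tfrac23s(x)\le s_j\le2s(x)=r(x).\tag{10}$$
Such centers $x_j$ lie within $2s(x)$ of $x$ and are at least $s(x)/30$ apart. Hence each $x$ lies in at most $121$ of the windows $I(x_j,s_j)$.

**Local pieces.** Let $K_j=\{t\in[-\frac1{20},\frac1{20}]:x_j+s_jt\in S_L\}$. By (9), $\operatorname{cap}(K_j)<2e^{-L/(2s_j)}$. Hence there is a monic polynomial $p_j$ such that
$$g_j:=\frac{\log|p_j|}{\deg p_j}\le\log2-\frac L{2s_j}\qquad\text{on }K_j.$$
Projecting its zeros onto $[-\frac1{20},\frac1{20}]$ cannot increase $|p_j|$ on that interval, so we assume they lie there. Then $g_j$ is subharmonic and is negative on $|z|\le\frac15$. On the annulus $\frac1{10}\le|z|\le\frac15$ it is harmonic, with $|g_j|\le3$ and $|\nabla g_j|\le20$.

Fix a smooth cutoff $0\le\chi\le1$ that equals $1$ on $|z|\le\frac1{10}$ and vanishes outside $|z|\le\frac15$. In the sense of distributions,
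$$\Delta(\chi g_j)\ge-C\,\mathbf 1\{|z|\le1/5\}.$$

We now move the negative part of this Laplacian onto the real axis. Let $q=1-x^2-4|y|$ and $b=(q_+)^2$. Off the real axis, $b$ is $C^1$, and where $q>0$ we have
$$\Delta b=8x^2+32-4q\ge28.$$
The region $q>0$ contains the disc $|z|\le\frac15$. Across the real axis, $\partial_yb$ jumps by $-16q_+\ge-16$.

Write $\lambda$ for length measure on the real axis. For a large constant $A$, the function $w_j=\chi g_j+Ab$ therefore satisfies
$$\Delta w_j\ge-16A\,\lambda|_{[-1,1]},\qquad w_j\le A,\qquad w_j\le A+1-\frac L{2s_j}\ \text{ on }K_j.$$
It vanishes outside the rectangle $|x|\le1$, $|y|\le\frac14$.

**Gluing.** Define the locally finite sum
$$v(z)=A'|y|+\sum_js_j\,w_j\Big(\frac{z-x_j}{s_j}\Big).$$
The Laplacian of the $j$-th summand is at least $-16A\,\lambda|_{I(x_j,s_j)}$, while $\Delta|y|=2\lambda$. By the overlap bound, $\Delta v\ge0$ for $A'=1000A$. Also $v$ is continuous as a map into $[-\infty,\infty)$, so it is subharmonic. From (10) we get
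$$v(z)\le A'|y|+Cr(x),\qquad v(x)\le Cr(x)-L/2\ \text{ for }x\in S_L,\tag{11}$$
and $v(z)\ge0$ whenever $|y|>r(x)/4$.

**Cancelling the cost.** Let $\Omega(t)=r(\omega_0+Rt)/R$. This function is $1$-Lipschitz, and
$$\int\frac{\Omega(t)}{1+t^2}\,dt=\int\frac{r(x)\,dx}{(x-\omega_0)^2+R^2}\le1+\frac\pi R\le5.$$
Take $G$ from Fact A.2, and set
$$u_0(z)=v(z)+A''R\log\Big|G\Big(\frac{z-\omega_0}R\Big)\Big|.$$
On the real axis, the added term is at most $-cA''r(x)$. For a large constant $A''$, (11) gives $u_0\le0$ on $\mathbb R$ and $u_0\le-L/2$ on $S_L$.

Since $r$ is bounded, $u_0-(A'+A'')|y|$ is bounded above. It is subharmonic in each open half-plane and nonpositive on $\mathbb R$. By the Phragmén–Lindelöf principle, it is nonpositive everywhere. Thus $u=u_0/(2A'+2A'')$ has properties 1 and 2.

Finally, let $\zeta$ attain the maximum in (8), and put $z_0=\omega_0+R\zeta$. Then $|\operatorname{Re}z_0-\omega_0|\le R$ and $2R\le\operatorname{Im}z_0\le4R$. Moreover,
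$$r(\operatorname{Re}z_0)\le\rho_L(\omega_0)+R+1\le4R.$$
Hence $v(z_0)\ge0$, and $u_0(z_0)\ge A''R\log c'$. This gives property 3. ∎

*Proof of Lemma 4.3.* Take $u$ and $z_0$ from Lemma 4.2, and take $f$ from Fact A.3. Note that $e^{-u(z_0)}\le T^C$. For $0<h\le1$, the sub-mean-value inequality for $|f|^2$ gives
$$|f(z)|\le h^{-1}T^{C}(1+|z-z_0|)^2\sup_{|z'-z|\le h}e^{u(z')}.\tag{12}$$
With $h=1$, this yields
$$|f(z)|\le T^{C_1}(1+|z-z_0|)^2e^{|y|/2}.\tag{13}$$

**Smallness at the witnesses.** Let $\ell=\kappa c_1L/8$ and $\eta=e^{-3\ell/\kappa}$. We claim that, after enlarging $C_1$,
$$|f(x)\phi_D(x)|\le T^{C_1}(1+|x-z_0|)^2e^{-\ell}\qquad\text{for all }x\in\mathbb R.\tag{14}$$
If $|\phi_D(x)|<e^{-\ell}$, this follows from (13).

Suppose instead that $|\phi_D(x)|\ge e^{-\ell}$. For large $C_0$ we have $e^\ell\ge36\sigma$. Claim A.5 then gives $|\phi_D|\ge e^{-\ell}/2\ge e^{-L}$ on $I(x,\eta)$. So $u\le-c_1L$ on the real diameter of the disc $|z-x|\le\eta$, while $u\le1$ on the whole disc.

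In either half-disc, the diameter has harmonic measure at least $1-\frac4\pi\arctan\frac14>\frac12$ from points with $|z-x|\le\eta/4$. At those points, $u\le1-c_1L/2=1-4\ell/\kappa$. Applying (12) with $h=\eta/4$ proves (14).

**Passing to a function on $[-1,1]$.** For an integer $m\ge C_1+11$, fixed from now on, let
$$F(z)=f(z)\operatorname{sinc}^m\Big(\frac{z-z_0}{2m}\Big).$$
Then $F(z_0)=1$, and $F$ has exponential type at most $1$. Since $|\operatorname{sinc}w|\le e^{|\operatorname{Im}w|}\min(1,1/|w|)$, (13) and (14) give $|F|\le M$ and $|F\phi_D|\le e^{-\ell}M$ on $\mathbb R$, where
$$M(x)=T^{C_1+2}(1+|x-z_0|)^2\min\Big(1,\frac{2m}{|x-z_0|}\Big)^m.$$
For $T$ above a large constant, $|x|\ge2T$ implies $|x|/4\le|x-z_0|\le2|x|$. Consequently,
$$\int_{|x|\ge2T}|x|M(x)\,dx\lesssim T^{C_1+6-m},\qquad\|xM\|_2\le T^{C}.\tag{15}$$
In particular, the integral in (15) is at most $T^{-4}$ once $T$ is large.

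By the Paley–Wiener theorem, $F=\widehat H$ for a complex-valued function $H$ supported on $[-1,1]$. Since $xF\in L^1$, we have $H\in C^1(\mathbb R)$. From $1=|F(z_0)|\le e^{4R}\|H\|_1$ we get $\|H\|_1\ge T^{-4}$. Plancherel's identity gives
$$\|H'*D\|_2\le\|xF\phi_D\|_2\le T^Ce^{-\ell}.$$

**Bounding the derivative.** Fix a Schwartz function $V$ with $0\le\widehat V\le1$ and $\widehat V=1$ on $[-2,2]$. Let $V_T(t)=TV(Tt)$, and write
$$H'=H*V_T'+(H'-H'*V_T).$$
The first term has $L^1$ norm $O(T\|H\|_1)$. By Fourier inversion and (15), the second is bounded pointwise by $T^{-4}\le\|H\|_1$. Integrating over $[-1,1]$, which contains the support of $H'$, gives $\|H'\|_1\lesssim T\|H\|_1$.

Let $g$ be whichever of $\operatorname{Re}H$ and $\operatorname{Im}H$ has the larger $L^1$ norm. Then $\|g\|_1\ge\|H\|_1/2$, while $|g'|\le|H'|$ and $|g'*D|\le|H'*D|$. All three properties follow. ∎

## D Applications to Specific Noise Distributions

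In this appendix $T$ is large, and constants may depend on $D$.

### Bounded noise and polynomial complexity

For bounded noise, one witness per window is enough. Define
$$\Lambda_D^*(T)=\inf\{\ell\ge R:\ S_\ell\cap I(\omega,\ell)\ne\emptyset\text{ for all }|\omega|\le T\}.$$

**Proposition D.1 (Bounded noise).** *If $D$ has bounded support, then $\Lambda_D(T)=\Theta(\Lambda_D^*(T))$.*

*Proof.* If $R\le\ell<\Lambda_D^*(T)$, then some $I(\omega,\ell)$ with $|\omega|\le T$ misses $S_\ell$, and hence misses $S_{\ell/10}$. Claim A.6 gives $\Lambda_D(T)\ge\ell/10$. Together with (4), this proves the lower bound.

For the upper bound, let $D$ be supported on $[-B,B]$ with $B\ge1$. Take $\ell=2\Lambda_D^*(T)$, fix $|\omega|\le T$, and put $I=I(\omega,2\ell)$. Suppose that $\{x\in I:|\phi_D(x)|\le e^{-C\ell}\}$ has measure at least $2\ell$. Its capacity is then at least $\ell/2$.

Apply Claim 3.4 to $x\mapsto\phi_D(x/B)$, with $r=2B\ell$ and $L=2r$. For large $C$, it gives $|\phi_D|<e^{-\ell}$ throughout $I$, contradicting the choice of $\ell$. Hence $S_{C\ell}\cap I$ has measure at least $2\ell$, and capacity at least $\ell/2$. So $I$ is $C\ell$-rich, and Claim A.6 gives $\Lambda_D(T)\le C\ell$. ∎

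*Proof of Corollary 1.3.* By Theorem 1.2, polynomial sample complexity is equivalent to $\Lambda_D(T)=O(R)$.

If (3) holds, then $I(\omega,AR)$ is $L$-rich for $L=2AR\log A$. Claim A.6 gives $\Lambda_D(T)\le L$.

Conversely, suppose that $L=A_0R$ is admissible, and fix $|\omega|\le T$. By (6), $\rho_L\ge R/(2\pi)$ somewhere in $I(\omega,8L)$. So $I(\omega,12L)$ contains a rich window of radius at least $R/7$. The witnesses in that window have capacity at least $(R/7)e^{-7A_0}$, which gives (3) for large $A$.

The statement for bounded noise follows from Proposition D.1. ∎

### Classical families

For every $D$, Claim A.5 shows that $S_1$ contains an interval around $0$. Therefore $I(0,2T)$ is $L$-rich for some $L=O(T\log T)$, and Claim A.6 gives
$$\Lambda_D(T)=O(T\log T).\tag{16}$$
In particular, $\Lambda_D(T)$ is always finite.

**Laplace noise.** Here $S_L\supset[-2T,2T]$ for some $L=O(R)$, and we may take $L\ge2R$. All windows $I(\omega,2R)$ with $|\omega|\le T$ are then rich, so $\Lambda_D(T)=\Theta(R)$.

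**Stable noise with $p\le1$.** Here $\phi_D(\omega)=e^{-|\omega|^p}$, and the same argument gives $\Lambda_D(T)\le(2T)^p$. For $L=(T/40)^p$, the set $S_L=[-T/40,T/40]$ misses $I(T,10L)$. Claim A.6 gives $\Lambda_D(T)\ge L$.

**Stable noise with $p>1$, and band-limited noise.** For a small constant $\theta>0$ and $L=\frac\theta{20}T\log T$, we have $S_L\subset[-T^{1-\theta},T^{1-\theta}]$. A window of radius $r\ge T/10$ is not rich, because $re^{-L/r}\ge T^{1-\theta/2}/10$. So $\rho_L\le T/10$, and $\rho_L$ vanishes outside $[-T/4,T/4]$. The integral in (1) is then less than $1$ at $\omega=T$. Hence (16) is tight.

### Self-similar noise

**Corollary D.2 (Cantor-type noise).** *Let $b\ge2$ be an integer, and let $D$ be the law of $\sum_{j\ge1}\pm b^{-j}$. Then $N_D(\epsilon)=\epsilon^{-\Theta(1)}$ if $b$ is even, and $N_D(\epsilon)=\exp(\Theta(\log^2(1/\epsilon)))$ if $b$ is odd.*

*Proof.* We have $\phi_D(\omega)=\prod_{j\ge1}\cos(\omega b^{-j})$. By Proposition D.1, it suffices to estimate $\Lambda_D^*$.

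For even $b$, we have $|\sin b\theta|\le\frac b2|\sin2\theta|=b|\sin\theta\cos\theta|$. Iterating gives $|\phi_D(\omega)|\ge|\operatorname{sinc}\omega|$. Hence $\Lambda_D^*(T)=\Theta(R)$. The case $b=2$ is the uniform distribution.

For odd $b$, let $k$ be the largest integer with $\omega_k:=b^k\pi/2\le T$. For every $j\le k$, the number $\omega_kb^{-j}$ is an odd multiple of $\pi/2$. Thus $k$ factors vanish at the same point, and
$$|\phi_D(\omega_k+s)|\le\prod_{j\le k}|s|b^{-j}\le|s|^kb^{-k^2/2}.$$
With $\ell=k^2/4$, this is less than $e^{-\ell}$ for all $|s|\le\ell$ once $k$ is large. Therefore $\Lambda_D^*(T)=\Omega(R^2)$.

For the reverse bound, fix $|\omega|\le T$. The inequality $|\cos\theta|\ge\frac2\pi\operatorname{dist}(\theta,\frac\pi2+\pi\mathbb Z)$ gives
$$\int_0^1\log\big|\cos\big((\omega+s)b^{-j}\big)\big|\,ds\ge-j\log b-C.$$
Use this for the $O(R)$ indices with $b^j<T+1$. For the other indices, use $\log\cos\theta\ge-\theta^2$ on $[-1,1]$. Summing gives $\int_0^1\log|\phi_D(\omega+s)|\,ds\ge-O(R^2)$. So $[\omega,\omega+1]$ contains a witness at level $O(R^2)$. ∎

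### Irregular zero sets

The next example shows that, for unbounded noise, the capacity condition (3) cannot be replaced by a bound on Lebesgue measure or by nonemptiness.

**Example D.3.** Let $p_0$ be the density proportional to $\operatorname{sinc}^2(t/4)+\operatorname{sinc}^2(t/4-\pi/2)$. Then $p_0(t)=\Theta((1+t^2)^{-1})$, and $\widehat p_0$ is supported on $[-\frac12,\frac12]$. Given $1\le\omega_1<\omega_2<\cdots$ with gaps at least $1$, set
$$p(t)=p_0(t)+c\sum_{k\ge1}k^{-6}\cos(\omega_kt)\operatorname{sinc}^2\Big(\frac t{4k^2}\Big).$$
The $k$-th summand is $O(k^{-2}(1+t^2)^{-1})$ in absolute value and has integral zero. So for small $c$, the function $p$ is a density satisfying (2). Outside $[-\frac12,\frac12]$, its characteristic function consists of triangles centered at $\pm\omega_k$, of height $\Theta(k^{-4})$ and width $k^{-2}$.

For $\omega_k=k$, the support of $\phi_D$ has finite measure. Nevertheless, Claims 3.3 and 3.5 give polynomial sample complexity.

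For $\omega_k=k\log(ek)$, the sets in (3) are nonempty for large $A$. However, $I(T,AR)$ meets only $O(A)$ triangles, each of width less than $1/T$. The monic polynomial vanishing at their centers bounds the capacity of the witnesses there by $3AR\cdot T^{-\Omega(1/A)}$. This tends to zero for every fixed $A$, so the sample complexity is not polynomial.

Finally, we recover the rate $n^{-1/(2\gamma+1)}$ that [DFM15] obtained for nonvanishing characteristic functions decaying like $|\omega|^{-\gamma}$. For bounded signals, the lower bound on $|\phi_D|$ is needed only on a fixed fraction of each window.

**Proposition D.4 (The classical exponent).** *Let $\gamma>1/2$ and $a>0$. Suppose that $E=\{\omega:|\phi_D(\omega)|\ge a(1+|\omega|)^{-\gamma}\}$ has measure at least $a$ in every interval of length $1/a$. Then $N_D(\epsilon)=O(\epsilon^{-(2\gamma+1)})$.*

*Proof.* Fix a smooth density $V$ supported on $[-1,1]$, and let $V_T(t)=TV(Tt)$. Put
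$$w(\omega)=(1+|\omega|)^{2\gamma-2}\,|\widehat V(\omega/T)|^2,$$
so that $\int w=O(T^{2\gamma-1})$. Let $\widehat P$ minimize $\int|\phi_Q\phi_D-\widehat\phi|^2w$ over distributions $Q$ on $[-1,1]$. A minimizer exists by weak compactness.

Write $\nu=\widehat P-P$. Since $\mathbf E|\widehat\phi-\phi_P\phi_D|^2\le1/n$ at every frequency, the triangle inequality gives
$$\mathbf E\int|\widehat\nu\,\phi_D|^2w=O(T^{2\gamma-1}/n).$$
Let $G$ be the distribution function of the signed measure $\nu*V_T$. It is supported on $[-2,2]$, and $|\widehat G(\omega)|=|\widehat\nu(\omega)\widehat V(\omega/T)|/|\omega|$. On $E\setminus[-1,1]$, therefore, $|\widehat G|^2=O(|\widehat\nu\phi_D|^2w)$.

This set satisfies the hypothesis of Fact A.4 with a smaller $a$. Hence $\mathbf E\|G\|_2^2=O(T^{2\gamma-1}/n)$. Finally,
$$W_1(\widehat P,P)\le\|G\|_1+2/T\le2\|G\|_2+2/T.$$
Take $T=4/\epsilon$ and $n=\lceil CT^{2\gamma+1}\rceil$, and apply Markov's inequality. ∎
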